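# The Energy Cost of Instantaneous Relaying in the Symmetric Gaussian 3-Way Relay Channel with Restricted Encoders

Claude

*Autonomous unpublished manuscript*

*Abstract*—The transmit energy per bit is studied for the Gaussian 3-way relay channel with circular message exchange, restricted encoders and equal noise levels at the users. Let $u$ and $r$ be the energies per bit of the users and of the relay, each in units of the Shannon limit of its hop. We show that amplify-and-forward requires $1/u+1/r\le 1$, whereas a threshold relay approaches $u=r=1$. A decoding relay approaches $r=2/3$ at $u=1$ by network coding. We prove that no instantaneous relay obtains any of this gain at $u=1$, and that the least possible $r$ exceeds $2/3$ by $\Theta(\ln(2u)/u)$. If the relay processes blocks of $m$ symbols, there is still no gain at $u=1$, and the excess is $\Theta(\ln(2mu)/(mu))$ once $u$ is larger than an absolute constant.

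## I. INTRODUCTION

We consider three users that pass messages around a circle through a common relay, and ask how much transmit energy a bit costs when the relay is instantaneous. The network is a multi-way relay channel (MWRC) [1]. Matthiesen and Jorswieck [2] derived a Han-Kobayashi (HK) rate region for it and evaluated this region for Gaussian channels with amplify-and-forward (AF). The applications they name include sensor networks and energy-efficient computing, where energy per bit is a natural figure of merit.

An instantaneous relay [3] applies a function to each received symbol separately. This keeps latency and circuit power low [2], [4], but it may raise the radiated energy in two ways. First, the relay spends energy on forwarding noise. Second, a decode-and-forward (DF) relay can deliver three messages by broadcasting two modulo sums, which saves a third of its energy. A memoryless relay can also form such sums [5], and the question is what it costs the users to make this possible.

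Nonlinear memoryless mappings are optimized for signal-to-noise ratio in [6] and for error probability in two-way channels in [7]. The minimum energy per bit [8] of the one-way Gaussian relay channel is bounded in [9], and rank-one linear relaying for that channel is treated in [10]. For the present channel, [4] compares specific relaying schemes against an outer bound that holds for arbitrary relays. We know of no earlier bound on energy that separates all memoryless mappings from DF.

We determine the trade-off between user energy and relay energy exactly at its end point and up to constant factors elsewhere, assuming restricted encoders and equal noise levels at the users. The converse covers every time-varying nonlinear mapping and extends to relays with finite block length. Its idea is that weak inputs cannot be forwarded without noise, while a strong input lets its sender anticipate when the relay will spend energy. The two achievability schemes build on pulse position modulation (PPM) [11] and physical-layer network coding [5]. When all noise levels are equal, the first scheme needs at most a third of the total energy of any AF code, including the HK codes of [2], and no relay can improve on it by more than a factor of $6/5$.

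Logarithms are natural, and the constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute. Standard facts are taken from [12].

## II. SYSTEM MODEL

User $k\in\mathcal K=\{1,2,3\}$ has a message $M_k$ for the next user $q(k)$ on the circle. The remaining user is $l(k)$. The messages are independent and uniform on finite sets $\mathcal M_k$, and we write $L=\sum_k\ln|\mathcal M_k|$. The channel is

$$Y_0=X_1+X_2+X_3+Z_0,\qquad Y_k=X_0+Z_k,\quad k\in\mathcal K,$$

with independent white noises $Z_0\sim\mathcal N(0,N_0)$ and $Z_k\sim\mathcal N(0,N)$. A code of length $n$ with relay block length $m$, where $m$ divides $n$, consists of

- three restricted encoders, where $X_k^n$ is a function of $M_k$ alone,
- measurable mappings $f_1,\dots,f_{n/m}:\mathbb R^m\to\mathbb R^m$, where $f_j$ turns the $j$th block of $Y_0^n$ into the $j$th block of $X_0^n$, and
- three decoders, where user $q(k)$ estimates $M_k$ from $(M_{q(k)},Y_{q(k)}^n)$.

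Instantaneous relaying is the case $m=1$. The model in [2] uses one fixed mapping. Our converse allows the mapping to vary, while our schemes keep it fixed.

A point-to-point Gaussian channel with noise variance $N$ needs energy $2N$ per nat. Accordingly, a pair $(u,r)$ is called achievable if it is in the closure of the set of pairs for which some sequence of codes has $L\to\infty$, error probability $P_e\to0$, and

$$\limsup\frac{\sum_k\mathbb E\|X_k^n\|^2}{2N_0L}\le u,\qquad \limsup\frac{\mathbb E\|X_0^n\|^2}{2NL}\le r .$$

Let $r_m(u)$ be the least $r$ such that $(u,r)$ is achievable with relay block length $m$. It is nonincreasing in $u$, and $r_m\le r_1$.

A relay without a block length constraint serves as the benchmark. It can decode all messages and broadcast $M_1\oplus M_2$ and $M_2\oplus M_3$, which achieves $(u,r)=(1,2/3)$. Neither coordinate can be lowered, by (7) and Lemma 1 below with $m=n$.

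## III. MAIN RESULTS & PROOFS

Theorem 1 states that the Shannon limit can be approached on both hops at once, that the network coding gain is then lost entirely, and how fast it returns as the users spend more energy.

*Theorem 1:* Consider restricted encoders and equal noise levels at the users. For every $m\ge1$, we have $r_m(1)=1$ and, for all $u\ge1$,

$$r_m(u)\ge 1-37m(u-1),\tag{1}$$

$$r_m(u)\ge\frac23+\frac1{6480}\,\frac{\ln(2mu)}{mu}.\tag{2}$$

Conversely, there are absolute constants $C$ and $u_0$ such that, for all $m\ge1$ and $u\ge u_0$,

$$r_m(u)\le\frac23+C\,\frac{\ln(2mu)}{mu}.\tag{3}$$

For $m=1$, (3) holds for all $u\ge1$.

*Corollary 1 (Latency and user energy):* In the setting of Theorem 1, let $u\ge u_0$ and let $\delta>0$ be sufficiently small. For $r_m(u)\le 2/3+\delta$, a product $mu$ of order $\delta^{-1}\ln\delta^{-1}$ is necessary and sufficient.

*Proof:* Solve (2) and (3) for $mu$. ∎

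*Corollary 2 (Total energy per bit):* In the setting of Theorem 1, write the minimum total transmit energy per bit with an instantaneous relay as

$$2\ln2\,\Bigl(N_0+\tfrac23N+\Delta\Bigr),$$

so that $\Delta$ is the excess over DF. If $N_0\ge37N$, then $\Delta=N/3$. Otherwise,

$$\Delta=\Theta\Bigl(\sqrt{N_0N\ln(2+N/N_0)}\Bigr).$$

Section III-B contains the proof.

The converse in Theorem 1 rests on three lemmas about a single block. After scaling both noises to unit variance, a block is described by

$$X_0=f(X_1+X_2+X_3+Z),\qquad Y=X_0+Z'.\tag{4}$$

Here $X_1,X_2,X_3,Z,Z'$ are independent vectors in $\mathbb R^m$, the $X_k$ take finitely many values, and $Z,Z'$ are standard Gaussian. Put $X=(X_1,X_2,X_3)$ and

$$E_k=\mathbb E\|X_k\|^2,\qquad E=E_1+E_2+E_3,\qquad J=\sum_{k\in\mathcal K}I(X;Y|X_k).$$

The relay energy is $E_0=\mathbb E\|X_0\|^2$, which we may assume finite. Let $s_k(x)=\mathbb E[\|X_0\|^2\mid X_k=x]$. Data processing and the Gaussian capacity formula for each hop give, for every value $x$ of $X_k$,

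$$I(X;Y|X_k=x)\le\frac m2\ln\Bigl(1+\frac{E-E_k}m\Bigr),\tag{5}$$

$$I(X;Y|X_k=x)\le\frac m2\ln\Bigl(1+\frac{s_k(x)}m\Bigr).\tag{6}$$

Averaging and using concavity, we obtain

$$J\le\frac{3m}2\ln\Bigl(1+\frac{2E}{3m}\Bigr)\le E,\qquad J\le\frac32E_0.\tag{7}$$

*Lemma 1:* Let $a,a_0\ge0$. If $J\le aE+a_0E_0$ holds in (4) for all inputs and all mappings in some class, then every pair achievable with mappings from this class satisfies $au+a_0r\ge1$.

*Proof:* The encoders are restricted and the noise levels are equal, so all three sequences $Y_k^n$ have the same joint law with the messages. Let $Y^n$ be one of them. From $(Y^n,M_{q(k)})$, one can decode $M_k$ and then run the decoder of user $k$ to find $M_{l(k)}$. The error probability is at most $2P_e$. By Fano's inequality,

$$(1-2P_e)\ln\bigl(|\mathcal M_k||\mathcal M_{l(k)}|\bigr)-\ln2\le I(M_k,M_{l(k)};Y^n|M_{q(k)}).$$

The output blocks are independent given the messages. Hence the right side is at most the sum of $I(X;Y|X_{q(k)})$ over all blocks. Adding the three inequalities gives

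$$2L(1-2P_e)-3\ln2\le\sum_{\text{blocks}}J\le\sum_{\text{blocks}}(aE+a_0E_0).$$

Divide by $2L$ and pass to the limit. ∎

The next lemma says that a relay which conveys information about a bounded input also conveys a proportional amount about its noise. It is a strong data processing inequality of the kind used in distributed estimation [13], [14]. We need a version that holds for every input law, amplitude and dimension.

*Lemma 2:* Let $U\in\mathbb R^m$ take finitely many values, any two of which are at distance at most $\ell>0$. Let $Y=f(U+Z)+Z'$, with $U,Z,Z'$ independent and $Z,Z'$ standard Gaussian. Then, with $v=e^{\ell^2}-1$,

$$I(U;Y)\le v\,I(Z;Y|U).$$

*Proof:* Fix an output $y$. Let $G(x)>0$ be the density of $Y$ at $y$ given $U=x$. Let $\mu_x$ be the law of $Z$ given $(U,Y)=(x,y)$, and let $\phi$ be the standard Gaussian law. Choose a value $x^*$ of $U$ that minimizes $G$. For any value $x$, put

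$$\Lambda=\exp\bigl(\langle x^*-x,Z\rangle-\tfrac12\|x^*-x\|^2\bigr).$$

Shifting the Gaussian measure shows that

$$\rho:=\frac{G(x^*)}{G(x)}=\mathbb E_{\mu_x}\Lambda\in(0,1].$$

For $\beta\ge0$, let $\psi(\beta)=\mathbb E_\phi e^{-\beta\Lambda}$. The same shift gives

$$-\psi'(\beta)=\mathbb E_\phi\bigl[\Lambda e^{-\beta\Lambda}\bigr]=\psi\bigl(\beta e^{\|x^*-x\|^2}\bigr)\ge\psi(\beta+v\beta)\ge\psi(\beta)+v\beta\,\psi'(\beta),$$

since $\psi$ is decreasing and convex. Thus $-\psi'/\psi\ge1/(1+v\beta)$, and integration yields $-\ln\psi(\beta)\ge v^{-1}\ln(1+v\beta)$.

The Donsker-Varadhan inequality gives $D(\mu_x\|\phi)\ge-\beta\rho-\ln\psi(\beta)$. Choosing $1+v\beta=1/\rho$, we find

$$v\,D(\mu_x\|\phi)\ge\rho-1-\ln\rho.\tag{8}$$

The expression $\mathbb E[G(U)\ln(G(U)/c)-G(U)+c]$ is minimized over $c>0$ by $c=\mathbb EG(U)$. The integral of this minimum over $y$ is $I(U;Y)$. For $c=G(x^*)$, (8) bounds the expression by $v\,\mathbb E[G(U)D(\mu_U\|\phi)]$, whose integral over $y$ is $v\,I(Z;Y|U)$. ∎

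*Lemma 3:* In (4), for every $m$, every $f$ and every $0<\tau\le1/2$,

$$J\le E_0+12E^2,\tag{9}$$

$$J\le\Bigl(\frac32-\frac\tau{12}\Bigr)E_0+\frac{5m\tau^2}{3\ln(1/\tau)}\,E.\tag{10}$$

*Proof: Quiet and loud users:* Fix $b>0$. Call user $k$ quiet if $\|X_k\|\le b$, and loud otherwise. Let $A$ be the event that all users are quiet, let $B$ be its complement, and put $p=\Pr(B)$. By Markov's inequality,

$$p\le\sum_k\Pr(k\text{ is loud})\le\bar p:=E/b^2.$$

Suppose that $p<1$. Let $Q$ be the law of $Y$ given $A$, and put $d(x)=D(P_{Y|X=x}\|Q)$. We bound $d$ on $A$ and on $B$.

Given $A$, the inputs are still independent. Hence $I(X;Y|A)$ is at most the sum of the three terms $I(X_k;Y|X_{q(k)},X_{l(k)},A)$. Lemma 2 applies to each term with $v=e^{4b^2}-1$, so that

$$\mathbb E[d(X)|A]=I(X;Y|A)\le3v\,I(Z;Y|X,A).\tag{11}$$

Let $X_0'$ be independent of everything else and have the law of $X_0$ given $A$. Both $P_{Y|X=x}$ and $Q$ are mixtures of shifted standard Gaussians. Joint convexity of relative entropy therefore gives

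$$\mathbb E[d(X)\mathbf 1_B]\le\tfrac12\,\mathbb E\bigl[\|X_0-X_0'\|^2\,\mathbf 1_B\bigr].\tag{12}$$

*Proof of (9):* Take $b^2=1/8$, so that $v<2/3$ and $\bar p=8E$. If $p=1$, then $J\le E\le8E^2$ and we are done. Assume $p<1$.

When user $k$ is quiet, we use $I(X;Y|X_k=x)\le\mathbb E[d(X)|X_k=x]$. When it is loud, (5) gives the bound $E/2$. At most two users are quiet on $B$. Thus,

$$J\le3\,\mathbb E[d(X)\mathbf 1_A]+2\,\mathbb E[d(X)\mathbf 1_B]+\tfrac12\bar pE.\tag{13}$$

Let $V_A$ and $V_B$ be the traces of the covariance matrices of $X_0$ given $A$ and given $B$. Let $\xi$ be the distance between the two conditional means, and set $V_B=\xi=0$ if $p=0$. Since

$$I(X;Y|A)+I(Z;Y|X,A)=I(X,Z;Y|A)\le V_A/2$$

and $3v<2$, (11) implies $I(X;Y|A)\le V_A/3$. The right side of (12) equals $p(V_A+V_B+\xi^2)/2$. Substituting into (13) gives

$$J\le V_A+pV_B+p\xi^2+\tfrac12\bar pE.$$

By the law of total variance,

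$$E_0\ge(1-p)V_A+pV_B+p(1-p)\xi^2.$$

It follows that $(1-p)J\le E_0+\bar pE/2$. As $pJ\le\bar pE$, we get $J\le E_0+\frac32\bar pE$, which is (9).

*Proof of (10):* Take $b^2=\frac14\ln(1/\tau)$, so that $v+1=1/\tau$. Define the wasted relay energy

$$w=\tfrac32E_0-J=\sum_k\bigl(\tfrac12E_0-I(X;Y|X_k)\bigr)\ge0.$$

For $t\ge0$, we have $(1-\tau)t-\ln(1+t)\ge\tau+\ln(1-\tau)\ge-\tau^2$. Hence (6) implies

$$\tfrac12s_k(x)-I(X;Y|X_k=x)\ge\max\bigl\{0,\tfrac12\bigl(\tau s_k(x)-m\tau^2\bigr)\bigr\}.$$

Average this over $x$ and sum over $k$. Using the second term of the maximum for all $x$, or for loud $x$ only, gives respectively

$$E_0\le\frac{2w}{3\tau}+m\tau,\qquad \mathbb E\bigl[\|X_0\|^2\mathbf 1_B\bigr]\le\frac{2w}\tau+m\tau\bar p.\tag{14}$$

We claim that

$$E_0\le\frac{12w}\tau+5m\tau\bar p.\tag{15}$$

If $p>1/5$, then $5\bar p>1$, and the claim follows from the first part of (14).

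Now let $p\le1/5$. We have $I(X;Y|X_k)\le I(X;Y)$ and $I(X;Y)+I(Z;Y|X)\le E_0/2$. Therefore,

$$I(X;Y)\ge\tfrac12E_0-\tfrac13w,\qquad I(Z;Y|X)\le\tfrac13w.$$

By (11), $\mathbb E[d(X)\mathbf 1_A]\le3v\,I(Z;Y|X)\le vw$. By (12) and $\mathbb E\|X_0'\|^2\le E_0/(1-p)$,

$$\mathbb E[d(X)\mathbf 1_B]\le\mathbb E\bigl[\|X_0\|^2\mathbf 1_B\bigr]+\frac p{1-p}E_0.$$

Combining these with $I(X;Y)\le\mathbb E\,d(X)$ and (14) yields

$$\tfrac12E_0-\tfrac13w\le vw+\frac{2w}\tau+m\tau\bar p+\tfrac14E_0.$$

Since $v+1/3\le1/\tau$, (15) follows. Inserting $w=\frac32E_0-J$ and $\bar p=4E/\ln(1/\tau)$ into (15) gives (10). ∎

### A. Proof of Theorem 1

*Proof of (1):* By (7) and the inequality $t-\ln(1+t)\ge t^2/(2+2t)$,

$$E-J\ge\frac{E^2}{3m+2E}.$$

If $E\le1/36$, (9) gives

$$J-E_0\le12E^2\le\bigl(36m+\tfrac23\bigr)(E-J).$$

If $E>1/36$, (7) gives

$$J-E_0\le\frac J3\le\frac E3\le\Bigl(\frac mE+\frac23\Bigr)(E-J).$$

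In both cases, $(1+37m)J\le37mE+E_0$. Lemma 1 now yields (1).

*Proof of (2):* Put $z=mu\ge1$ and $\tau=\ln(2z)/(120z)$. Since $\ln(2z)\le\sqrt{2z}$, we have $\tau\le1/2$ and $\ln(1/\tau)\ge\frac12\ln(2z)=60z\tau$. For an achievable pair $(u,r)$, Lemma 1, (10) and $r\ge2/3$ give

$$1\le\Bigl(\frac32-\frac\tau{12}\Bigr)r+\frac\tau{36}\le\frac32r-\frac\tau{36}.$$

Hence $r\ge2/3+\tau/54$, which is (2).

*Achievability of $(1,1)$:* It suffices to treat $m=1$, and we keep unit noise variances. Fix $\gamma>0$ and an integer $M$, and put

$$a=(1+2\gamma)\sqrt{2\ln M},\qquad\theta=(1+\gamma)\sqrt{2\ln M}.$$

The users take turns sending PPM frames of $M$ symbols, each with one pulse of amplitude $a$. The relay applies

$$f(y)=a\,\mathbf 1\{y>\theta\},$$

and the receiver looks for the unique sample above $\theta$.

On either hop, a sample without a pulse exceeds $\theta$ with probability at most $M^{-(1+\gamma)^2}$. A pulse is missed with probability at most $M^{-\gamma^2}$. Thus the frame error probability $\epsilon$ tends to zero as $M\to\infty$. Whatever the pulse position, the user spends $a^2$ per frame, and the relay spends at most $a^2(1+M^{-2\gamma})$ on average.

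The frames form a memoryless channel of capacity at least $(1-\epsilon)\ln M-\ln2$, over which we use an outer code. Letting $M\to\infty$ and then $\gamma\to0$ shows that $(1,1)$ is achievable. Together with (1), this proves $r_m(1)=1$.

*Proof of (3):* Let $\mathcal G=\mathbb Z_2\times\mathbb Z_{m^2}$. In each block, the users send independent uniform elements $W_1,W_2,W_3$ of $\mathcal G$, and the relay forwards a weak signal that represents $W=W_1+W_2+W_3$. Fix $\delta>0$ such that

$$E_0:=m\delta\le\tfrac1{12}(1+\ln m).\tag{16}$$

In particular, $\delta\le1/12$.

*Relay codebook:* Take $c_j\in\{\pm\sqrt\delta\}^m$ for $j\in\mathbb Z_{m^2}$, and set $c(i,j)=(-1)^ic_j$. For $Y^*=c(W)+Z'$,

$$I(W;Y^*)=\tfrac12E_0-D(P_{Y^*}\|\phi).$$

Relative entropy is at most the $\chi^2$-divergence, which equals $m^{-4}\sum_{j,j'}\cosh\langle c_j,c_{j'}\rangle-1$. If the entries of the $c_j$ have independent uniform signs, its mean is at most

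$$\frac{\cosh E_0-1}{m^2}+e^{m\delta^2/2}-1\le\tfrac32E_0\delta+E_0\delta.$$

Here we used $\cosh t-1\le t^2e^t/2$, as well as $e^{E_0}\le3m$ and $m\delta^2\le2$, which follow from (16). Hence some codebook has $I(W;Y^*)\ge\frac12E_0(1-5\delta)$.

*User codebooks:* Put $d_0^2=80\ln(2m/\delta)$ and $\sigma=2^{13}d_0$. Draw $3|\mathcal G|$ vectors $x_k(w)$ independently from $\mathcal N(0,\sigma^2I/m)$. We use the Chernoff bound $(te^{1-t})^{m/2}$ for the probability that $\chi_m^2/m$ lies below $t<1$ or above $t>1$.

The sums $\sum_kx_k(w_k)$ of two distinct triples differ by a centered Gaussian vector with covariance $2j\sigma^2I/m$, where $j\in\{1,2,3\}$. They are therefore closer than $d_0$ with probability at most $2^{-12m}$. There are at most $|\mathcal G|^6\le2^{12m}/64$ such pairs. Also, the probability that some vector has norm above $4\sigma$ is at most $6m^2(16e^{-15})^{m/2}<1/2$.

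So there are codebooks whose sums are at least $d_0$ apart and whose vectors all have energy $O(\ln(2m/\delta))$.

*Relaying:* The relay finds the nearest sum, computes the corresponding $\hat W$, and sends $c(\hat W)$. Then

$$\epsilon:=\Pr(\hat W\ne W)\le|\mathcal G|^3e^{-d_0^2/8}.$$

The difference $Y-Y^*=c(\hat W)-c(W)$ takes at most $|\mathcal G|^2$ values and is nonzero with probability at most $\epsilon$. The binary entropy of $t$ is at most $2\sqrt t$, so

$$H(Y-Y^*)\le(2+2\ln|\mathcal G|)\sqrt\epsilon\le2|\mathcal G|^{5/2}\Bigl(\frac\delta{2m}\Bigr)^5\le\tfrac12E_0\delta.$$

Consequently,

$$I(W;Y)\ge I(W;Y^*)-H(Y-Y^*)\ge\tfrac12E_0(1-6\delta).$$

*Rates and energies:* By [2, Corollary 2], applied to blocks with finely quantized outputs, restricted encoders achieve all rates that satisfy, for $k\in\mathcal K$,

$$R_k<I(X_k;Y|X_{l(k)},X_{q(k)}),\qquad R_k+R_{l(k)}<I(X_k,X_{l(k)};Y|X_{q(k)}).$$

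Both right sides are at least $I(W;Y)$, because $W$ is a function of $X$ that is independent of any two inputs. Every sum rate below $\frac32I(W;Y)$ nats per block is thus achievable. The normalized relay energy is at most

$$\frac2{3(1-6\delta)}\le\frac23+8\delta,$$

and the normalized user energy is at most $K\ln(2m/\delta)/(m\delta)$ for an absolute constant $K\ge1$.

Given $u\ge1$, choose $\delta=2K\ln(2mu)/(mu)$. Condition (16) holds for all $m$ once $u$ is at least an absolute constant $u_0$. Since $\delta\ge1/(mu)$, we have $\ln(2m/\delta)\le2\ln(2mu)$, so the user energy is at most $u$. This proves (3). For $m=1$ and $1\le u<u_0$, use $r_1(u)\le1$ and enlarge $C$. ∎

### B. Proof of Corollary 2

By definition,

$$\Delta=\inf_{u\ge1}\Bigl[(u-1)N_0+\bigl(r_1(u)-\tfrac23\bigr)N\Bigr].$$

If $N_0\ge37N$, (1) shows that the bracket is at least $N/3$, and $u=1$ attains this value.

Otherwise, put $\nu=N/N_0>1/37$, $t=\sqrt{\nu\ln(2+\nu)}$ and $u^*=1+t$. Then $u^*=\Theta(t)$ and $\ln(2u^*)=\Theta(\ln(2+\nu))$. By (2) and (3), both terms in the bracket are $\Theta(tN_0)$ at $u=u^*$. The first term increases with $u$ and the second is nonincreasing, so the infimum is $\Theta(tN_0)$. ∎

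## IV. COMPARISON WITH AF RELAYING

The following bounds hold for all restricted AF codes. They therefore apply to the HK scheme of [2] with any inputs, power splits and time sharing.

*Proposition 1:* In the model of Section II, let $m=1$ and $f_j(y)=\alpha_jy$ with arbitrary gains $\alpha_j$. Every achievable pair satisfies

$$\frac1u+\frac1r\le1\qquad\text{and}\qquad u+r\ge6.$$

*Proof:* Let $g$ be the gain in (4) and $V=\sum_k\operatorname{Var}X_k$. If $gV=0$, then $J=0$, so assume $gV\ne0$ and put $y=g^2V/(1+g^2)$. The Gaussian capacity formula and concavity give

$$J\le\tfrac32\ln(1+2y/3),\qquad E\ge V,\qquad E_0\ge g^2(V+1).$$

For every $\lambda\in[0,1]$,

$$J\le y\le\lambda^2V+(1-\lambda)^2g^2V\le\lambda^2E+(1-\lambda)^2E_0.$$

Lemma 1 with $\lambda=r/(u+r)$ proves the first claim.

Next,

$$E+E_0\ge2y+\frac y{g^2}+(1+y)g^2\ge2y+2\sqrt{y(1+y)}.$$

From $\ln(1+t)\le t/\sqrt{1+t}$ and the Cauchy-Schwarz inequality,

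$$\begin{aligned}\frac{E+E_0}J&\ge2\bigl(1+\sqrt{1+1/y}\bigr)\sqrt{1+2y/3}\\&\ge\frac2{25}\Bigl(8+\frac4{\sqrt y}\Bigr)\bigl(4+\sqrt{6y}\bigr)\ge\frac2{25}\bigl(\sqrt{32}+96^{1/4}\bigr)^2>6.\end{aligned}$$

Lemma 1 gives the second claim. ∎

In particular, AF has $r>1$ however much energy the users spend. The table lists the total energy per bit for $N=N_0$, in units of $2N\ln2$.

| Relay | Total energy per bit |
|---|---|
| AF with any restricted code | at least $6$ |
| Threshold relay with PPM | approaches $2$ |
| Best instantaneous relay | more than $5/3$, at most $2$ |
| Best relay without a block length constraint | $5/3$ |

Thus a single comparator saves at least 4.77 dB over AF, and any further processing at the relay saves less than 0.8 dB.

## V. DISCUSSION

Of the two losses named in the introduction, noise forwarding can be removed by an instantaneous relay. The network coding gain cannot be fully recovered at any finite user energy and block length, and Corollary 1 shows that these two resources matter through their product once $u\ge u_0$.

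The results count transmit energy only, and the threshold scheme needs large peaks and a low rate. A comparison that includes circuit power, as in [4], may therefore rank the schemes differently. Our constants are not optimized, and we obtain the exact minimum of the total energy only for $N_0\ge37N$. We conjecture that the threshold relay is also optimal for $N_0=N$, although Corollary 2 shows that it is not optimal when $N/N_0$ is large. Unequal noise levels and encoders with feedback remain open.

## REFERENCES

[1] D. Gündüz, A. Yener, A. Goldsmith, and H. V. Poor, "The multi-way relay channel," arXiv:1004.2434.

[2] B. Matthiesen and E. A. Jorswieck, "Instantaneous relaying for the 3-way relay channel with circular message exchanges," arXiv:1511.07338.

[3] M. N. Khormuji and M. Skoglund, "On instantaneous relaying," *IEEE Trans. Inf. Theory*, 2010.

[4] B. Matthiesen, A. Zappone, and E. A. Jorswieck, "Resource allocation for energy-efficient 3-way relay channels," arXiv:1411.6469.

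[5] S. Zhang, S. C. Liew, and P. P. Lam, "Hot topic: Physical-layer network coding," in *Proc. ACM MobiCom*, 2006.

[6] K. S. Gomadam and S. A. Jafar, "Optimal relay functionality for SNR maximization in memoryless relay networks," *IEEE J. Sel. Areas Commun.*, 2007.

[7] T. Cui, T. Ho, and J. Kliewer, "Memoryless relay strategies for two-way relay channels," *IEEE Trans. Commun.*, 2009.

[8] S. Verdú, "On channel capacity per unit cost," *IEEE Trans. Inf. Theory*, 1990.

[9] A. El Gamal, M. Mohseni, and S. Zahedi, "Bounds on capacity and minimum energy-per-bit for AWGN relay channels," *IEEE Trans. Inf. Theory*, 2006.

[10] O. Kosut, M. Effros, and M. Langberg, "Nobody expects a differential equation: Minimum energy-per-bit for the Gaussian relay channel with rank-1 linear relaying," arXiv:2401.15495.

[11] M. J. E. Golay, "Note on the theoretical efficiency of information reception with PPM," *Proc. IRE*, 1949.

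[12] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[13] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff, "Communication lower bounds for statistical estimation problems via a distributed data processing inequality," in *Proc. ACM STOC*, 2016.

[14] Y. Polyanskiy and Y. Wu, *Information Theory: From Coding to Learning*. Cambridge University Press, 2025.
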